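\documentclass[reqno,11pt]{amsart}
\usepackage{a4,amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\A{{\mathcal A}}
\def\K{{\mathcal K}}
\def\bp{{\mathbf p}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dive}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Nash equilibria for spatial pricing]{Nash equilibria for spatial pricing with transportation costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Buttazzo and Carlier proved that a single agent, who sets prices on part of a compact metric space against prices fixed elsewhere, has an optimal strategy. They asked whether Nash equilibria exist when several agents compete. We extend their theorem to any finite number of agents, for every continuous transportation cost and every distribution of customers. With two or more agents, neither a fixed-price region nor a price cap is needed. We obtain a mixed equilibrium with bounded prices for all tie-breaking rules that prefer a positive price to a zero price. If there are at least two agents and no fixed-price region, we also obtain a continuum of mixed equilibria valid for every tie-breaking rule. In this last setting a pure equilibrium exists when the regions cover a convex body with overlaps of zero mass, the cost is $|x-y|^r$ with $r>0$, and ties go to the home agent. If moreover the customers have a continuous positive density, all pure equilibria give the same profits and, for $r\le1$ or $r=2$, the same expenditure to each customer.
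\end{abstract}

\maketitle

\section{Introduction}\label{intro}

We study a market in which customers are spread over a compact metric space $Q$ according to a measure $f$. Each of them needs one unit of a good. A customer located at $x$ who buys at $y$ spends $c(x,y)+p(y)$, where $c$ is a continuous transportation cost and $p(y)$ is the local price, and he chooses $y$ so as to spend as little as possible.

Buttazzo and Carlier \cite{BC} considered an agent who controls the prices on a subregion $Q_1$, while those on the remaining part $Q_0$ are given. Their main result \cite[Theorem 5.3]{BC} is that this agent has a profit-maximizing strategy. In \cite[Section 7]{BC} they introduced the game in which $Q$ is shared between two agents and an indifferent customer buys in his own region. They solved a one-dimensional example and left the general equilibrium problem open.

The game presents two difficulties. Ties make the payoffs discontinuous. In addition, the compactness used in \cite{BC} comes from the fixed-price region: once all prices are strategic nothing bounds them, since the customers must buy in any case. We treat first arbitrary regions and then regions that fill a convex set.

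\subsection{Arbitrary regions}

Let $N$ agents operate on arbitrary nonempty compact subsets of $Q$. Our main result, Theorem \ref{main}, has two parts.

The first part assumes that $Q_0\ne\emptyset$ or $N\ge2$. It gives a mixed equilibrium with bounded prices for all the tie-breaking rules that prefer an agent asking a positive price to one asking a zero price. For $N=1$ this is the theorem of \cite{BC}. When $Q_0=\emptyset$, the prices are at most $29$ times any positive upper bound for $c$, whatever $Q$, $f$ and $N\ge2$ are.

The second part assumes that $Q_0=\emptyset$ and $N\ge2$. It gives a continuum of mixed profiles, each of which is an equilibrium for \emph{every} tie-breaking rule. In particular the game of \cite[Section 7]{BC} always has a mixed equilibrium. Examples show that pure equilibria may not exist, and that some restriction on the rule is necessary when $Q_0\ne\emptyset$.

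The closest general result we know is due to Monteiro and Page \cite{MP}. Using Reny's theorem \cite{Re}, they obtain mixed equilibria for firms that offer catalogs of products and prices taken from compact sets, when ties go to a firm that gains most from the sale. Carmona and Fajardo \cite{CF}, following Simon and Zame \cite{SZ}, treat compact menu games in which the resolution of ties is part of the solution. The case $Q_0\ne\emptyset$ of our theorem is close to these results. Our main contribution is the noncompact case $Q_0=\emptyset$, which rests on the estimates of Subsection \ref{estimates}.

Two special cases of that problem are classical. For two shops on a segment with linear cost, mixed equilibria were obtained and studied in \cite{DM,OP}. For identical sellers ($c\equiv0$), a continuum of mixed equilibria with unbounded prices was found by Baye and Morgan \cite{BM} and by Kaplan and Wettstein \cite{KW}. Their equilibria are explicit, and they suggested the second part of Theorem \ref{main}, where no formula is available. For other approaches to games with ties see \cite{JS,OS}, and for recent work on competition in menus with independent valuations see \cite{Ho}.

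\subsection{Adjacent regions}

Suppose now that $Q_0=\emptyset$, that $N\ge2$ regions cover a convex body of $\R^d$ with overlaps of zero mass, that $c(x,y)=|x-y|^r$ with $r>0$, and that ties go to the home agent. We obtain a pure equilibrium by letting each agent solve the problem of \cite{BC} against a zero price on the borders.

The converse is more delicate. We prove in Theorem \ref{pure} that, if $f$ has a continuous positive density, then in every pure equilibrium each agent solves this problem. The equilibrium profits are therefore unique, and so is the expenditure of the customers if $r\le1$ or $r=2$. No regularity of the borders is needed. The closest earlier results we know are one-dimensional: \cite[Example 7.1]{BC}, and the analysis by Champsaur and Rochet \cite{CR} of two firms selling intervals of qualities.

\section{Problem formulation}\label{formulation}

Throughout the paper $Q$ is a compact metric space, $f$ is a Borel probability measure on $Q$, and $c:Q\times Q\to[0,+\infty)$ is continuous. Agent $i\in\{1,\dots,N\}$ operates on a nonempty compact set $Q_i\subset Q$. On a further set $Q_0\subset Q$, possibly empty, a price $p_0:Q_0\to[0,+\infty)$ is given. These sets may overlap and need not cover $Q$. The function
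\[
v_0(x):=\inf_{y\in Q_0}\{c(x,y)+p_0(y)\}
\]
is continuous if $Q_0\neq\emptyset$, and identically $+\infty$ otherwise.

The strategies of agent $i$ form the class
\[
\A_i:=\{p:Q_i\to[0,+\infty)\ :\ p\text{ is l.s.c.}\}.
\]
For $p\in\A_i$ and $x\in Q$ we set
\[
w_p(x):=\min_{y\in Q_i}\{c(x,y)+p(y)\},\qquad
H_p(x):=\max\{p(y)\ :\ c(x,y)+p(y)=w_p(x)\}.
\]
The maximum is attained, because the minimizers form a compact set on which $p=w_p(x)-c(x,\cdot)$ is continuous. As in \cite{BC}, $H_p(x)$ is the price paid by $x$ if he buys from agent $i$. For a profile $\bp=(p_1,\dots,p_N)$ we write
\[
v:=\min\{v_0,w_{p_1},\dots,w_{p_N}\},\qquad
u_i:=\min\Big\{v_0,\min_{j\ne i}w_{p_j}\Big\},
\]
\[
I(x):=\{i\in\{1,\dots,N\}\ :\ w_{p_i}(x)=v(x)\}.
\]
Thus $v$ is the expenditure of the customers, $u_i$ is the best offer competing with agent $i$, and $I(x)$ is the set of agents who make a best offer to $x$. As in \cite{BC}, the fixed-price region loses all ties against the agents.

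\begin{definition}
A tie-breaking rule assigns, in a Borel way, a probability vector $(\sigma_i)_{i\in I}$ to every point $x\in Q$, every nonempty set $I$ of agents and every family of nonnegative prices $(h_j)_{j\in I}$. The rule is called regular if $\sigma_i=0$ whenever $h_i=0<\max_{j\in I}h_j$.
\end{definition}

Given a rule, the payment of $x$ to agent $i$ and the profit of this agent are
\[
P_i(x):=\begin{cases}
\sigma_i\big(x,I(x),(H_{p_j}(x))_{j\in I(x)}\big)\,H_{p_i}(x)&\text{if }i\in I(x),\\
0&\text{otherwise,}
\end{cases}
\qquad \Pi_i(\bp):=\int_QP_i\,df.
\]
We also use three functionals that do not depend on the rule:
\[
\Pi_i^-(\bp):=\int_{\{w_{p_i}<u_i\}}H_{p_i}\,df,\qquad
\Pi_i^+(\bp):=\int_{\{w_{p_i}\le u_i\}}H_{p_i}\,df,
\]
\[
R(\bp):=\int_Q\max_{i\in I(x)}H_{p_i}(x)\,df(x),
\]
with $\max\emptyset=0$. They satisfy
\begin{equation}\label{sandwich}
\Pi_i^-\le\Pi_i\le\Pi_i^+,\qquad \sum_i\Pi_i\le R\le\sum_i\Pi_i^+.
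\end{equation}

A \emph{mixed strategy} of agent $i$ is a Borel probability measure $\mu_i$ on the nonnegative continuous functions on $Q_i$, with the uniform norm. A \emph{mixed profile} is a product $\mu=\mu_1\otimes\dots\otimes\mu_N$, and $\mu_{-i}$ is the product with the $i$-th factor omitted. The functionals above are extended to mixed strategies by integration. We call $\mu$ an \emph{equilibrium} if
\[
\Pi_i(p,\mu_{-i})\le\Pi_i(\mu)<+\infty\qquad\text{for all $i$ and all }p\in\A_i.
\]
All l.s.c.\ deviations are allowed here, with no bound on the prices. A \emph{pure equilibrium} is a profile $\bp\in\prod_i\A_i$ that satisfies the same inequalities.

\section{The existence result}\label{existence}

Fix $D>0$ such that $c\le D$. After dividing all costs and prices by $D$ we may assume, as we do in all the proofs of this section, that $0\le c\le1$.

\subsection{Reformulation}

We call $\ell(p):=\min_{Q_i}p$ the \emph{level} of $p\in\A_i$. Then
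\begin{equation}\label{level}
\ell(p)\le H_p\le w_p\le\ell(p)+1\qquad\text{on }Q.
\end{equation}
Consider the continuous pseudodistance $\rho(y,z):=\max_{x\in Q}|c(x,y)-c(x,z)|$ and the class
\[
\K_i:=\{p\in\A_i\ :\ |p(y)-p(z)|\le\rho(y,z)\text{ for all }y,z\in Q_i\}.
\]
This is a closed subset of $C(Q_i)$. It contains the nonnegative constants, and it is stable under multiplication by a number in $[0,1]$ and under truncation from above by a positive constant. By the Ascoli--Arzel\`a theorem the sets $\K_i\cap\{\ell\le T\}$ are compact. The first assertion below plays the role of the $c$-transform reduction in \cite{BC}.

\begin{lemma}\label{basic}
{\rm(a)} For every $p\in\A_i$ there is $\hat p\in\K_i$ with $w_{\hat p}=w_p$ and $H_{\hat p}\ge H_p$.

{\rm(b)} If $p^n\to p$ uniformly in $\A_i$ and $x_n\to x$, then $w_{p^n}(x_n)\to w_p(x)$ and $\limsup_n H_{p^n}(x_n)\le H_p(x)$.

{\rm(c)} The functional $R$ is u.s.c.\ on $\prod_j\K_j$. For every $q\in\K_i$, the functional $\Pi_i^-(q,\cdot)$ is l.s.c.\ on $\prod_{j\ne i}\K_j$.
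\end{lemma}

\begin{proof}
(a) Let $\hat p(y):=\min_{z\in Q_i}\{p(z)+\rho(y,z)\}$. Then $\hat p\in\K_i$ and $\hat p\le p$. From $c(x,y)+\rho(y,z)\ge c(x,z)$ we get $c(x,y)+\hat p(y)\ge w_p(x)$. Hence $w_{\hat p}=w_p$, and a point $y$ which is optimal for $x$ under $p$ is optimal under $\hat p$, with $\hat p(y)=p(y)$.

(b) The first claim follows from the uniform continuity of $c$. Let $y_n$ realize $H_{p^n}(x_n)$. Pass to a subsequence along which the upper limit is attained and $y_n\to y$. By lower semicontinuity $c(x,y)+p(y)\le w_p(x)$, so $y$ is optimal for $x$, and
\[
H_{p^n}(x_n)=w_{p^n}(x_n)-c(x_n,y_n)\to w_p(x)-c(x,y)=p(y)\le H_p(x).
\]

(c) For fixed $x$, the condition $w_{p_i}(x)\le u_i(x)$ is closed and the condition $w_q(x)<u_i(x)$ is open. So the integrand of $R$ is u.s.c.\ in $\bp$, and that of $\Pi_i^-(q,\cdot)$ is l.s.c. Both are nonnegative and, by \eqref{level}, uniformly bounded along convergent sequences of profiles. Fatou's lemma gives the result.
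\end{proof}

A small uniform change of the prices can make a profit drop. A proportional discount prevents this, a device which is well known in screening theory (see for instance \cite{MaP}). Here the discount also wins the ties.

\begin{lemma}\label{discount}
Let $p\in\A_i$, and for $0<\eps<1$ let $q_\eps\in\A_i$ satisfy $|q_\eps-(1-\eps)p|\le\eps^2$ on $Q_i$. Against any fixed pure or mixed strategies of the other agents,
\[
\Pi_i^+(p,\cdot)\le\liminf_{\eps\to0}\Pi_i^-(q_\eps,\cdot).
\]
\end{lemma}

\begin{proof}
Fix $x$, and let $y$ and $z$ realize $H_p(x)$ and $H_{q_\eps}(x)$. Adding the inequalities
\[
c(x,y)+p(y)\le c(x,z)+p(z),\qquad c(x,z)+q_\eps(z)\le c(x,y)+q_\eps(y)
\]
gives $(p-q_\eps)(y)\le(p-q_\eps)(z)$, whence $p(z)\ge p(y)-2\eps$. It follows that
\[
H_{q_\eps}(x)\ge(1-\eps)H_p(x)-2\eps.
\]
Moreover $w_{q_\eps}(x)\le c(x,y)+q_\eps(y)\le w_p(x)-\eps H_p(x)+\eps^2$. If $w_p(x)\le u_i(x)$ and $H_p(x)>0$, we thus have $w_{q_\eps}(x)<u_i(x)$ for small $\eps$. We conclude by Fatou's lemma.
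\end{proof}

\subsection{Passing to the limit}

Since $\K_i$ is separable, we can choose an increasing sequence of finite sets $F_i^n\subset\K_i\cap\{\ell\le n\}$ such that $F_i^n$ contains the constants $0,1,\dots,n$ and $\bigcup_nF_i^n$ is dense in $\K_i$. The next proposition uses the upper semicontinuity of the total profit in the manner of \cite{DM,Re,MP}. The idea of reaching many rules at once, by showing that ties do not matter in equilibrium, is used for auctions in \cite{JS}.

\begin{proposition}\label{limit}
Let $(\mu^n)$ be a tight sequence of mixed profiles on $\prod_i\K_i$, and let $\pi_i^n\to\pi_i\in\R$ for each $i$. Assume that
\begin{gather}
\Pi_i^-(q,\mu^n_{-i})\le\pi_i^n\qquad\text{for all $i$, $n$ and }q\in F_i^n,\label{h1}\\
\sum_i\pi_i\le\liminf_nR(\mu^n),\label{h2}\\
\lim_{T\to\infty}\ \limsup_n\int(R-T)_+\,d\mu^n=0.\label{h3}
\end{gather}
Then a subsequence converges weakly to a mixed profile $\mu$ such that
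\begin{itemize}
\item[(a)] $\Pi_i^+(p,\mu_{-i})\le\Pi_i^+(\mu)=\pi_i$ for all $i$ and all $p\in\A_i$;
\item[(b)] for $f\otimes\mu$-a.e.\ $(x,\bp)$, at most one $i\in I(x)$ has $H_{p_i}(x)>0$.
\end{itemize}
The profile $\mu$ is an equilibrium, with profits $\pi_i$, for every regular rule. If all the levels are positive $\mu$-a.e., this holds for every rule.
\end{proposition}

\begin{proof}
By Prokhorov's theorem we may assume that $\mu_i^n\to\mu_i$ weakly for each $i$. The products then converge too. By \eqref{h1} and Lemma \ref{basic}(c), we have $\Pi_i^-(q,\mu_{-i})\le\pi_i$ for all $q\in\bigcup_nF_i^n$. For $p\in\K_i$, the functions $q_\eps$ of Lemma \ref{discount} can be chosen in this dense set, so
\[
\Pi_i^+(p,\mu_{-i})\le\pi_i.
\]
Lemma \ref{basic}(a) extends this inequality to $p\in\A_i$. By integration, $\Pi_i^+(\mu)\le\pi_i$.

The function $\min\{R,T\}$ is bounded and u.s.c., so \eqref{h3} gives $\limsup_nR(\mu^n)\le R(\mu)$. With \eqref{h2} and \eqref{sandwich} we obtain
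\[
\sum_i\Pi_i^+(\mu)\le\sum_i\pi_i\le R(\mu)\le\sum_i\Pi_i^+(\mu).
\]
All these terms are therefore finite and equal, which proves (a). It also shows that the maximum and the sum of the numbers $H_{p_i}(x)$, $i\in I(x)$, agree almost everywhere, which is (b).

Under a regular rule, (b) implies that almost everywhere $P_i(x)=H_{p_i}(x)$ for all $i\in I(x)$. If the levels are positive, (b) says that $I(x)$ has at most one element almost everywhere, and the same identity holds under any rule. In both cases
\[
\Pi_i(p,\mu_{-i})\le\Pi_i^+(p,\mu_{-i})\le\Pi_i^+(\mu)=\Pi_i(\mu).\qedhere
\]
\end{proof}

\subsection{Estimates for finite games}\label{estimates}

Fix an integer $n\ge1$ and $\eta\in[0,1)$, and let ties be shared equally. Consider the finite game in which agent $i$ chooses a price in $F_i^n$ and expects the choice of each rival to be replaced, independently and with probability $\eta$, by the constant price $n+2$. By Nash's theorem \cite{Na} this game has a mixed equilibrium $(\nu_1,\dots,\nu_N)$. In other words, if
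\[
\mu_i:=(1-\eta)\nu_i+\eta\,\delta_{n+2},
\]
there are numbers $\pi_i\ge0$ such that
\begin{equation}\label{finite}
\Pi_i(p,\mu_{-i})\le\pi_i\quad\text{for }p\in F_i^n,\qquad\text{with equality for }p\in\spt\nu_i.
\end{equation}
In particular, by \eqref{sandwich},
\begin{equation}\label{total}
(1-\eta)\sum_i\pi_i\le\sum_i\Pi_i(\mu)\le R(\mu).
\end{equation}
We add a superscript $n$ to these objects when needed.

In the rest of this subsection $Q_0=\emptyset$ and $N\ge2$. Set
\[
G_i(t):=\mu_i(\{\ell>t\}),\qquad G_{-i}:=\prod_{j\ne i}G_j,\qquad G:=\prod_jG_j.
\]
By \eqref{level}, the constant price $t-1$ attracts all the customers when all the rivals have levels above $t$. Hence
\begin{equation}\label{lower}
\pi_i\ge(t-1)\,G_{-i}(t)\qquad\text{for every integer }t;
\end{equation}
for $t\le1$ and for $t\ge n+2$ this is trivial. Again by \eqref{level},
\begin{equation}\label{nosale}
\text{an agent of level $>t$ sells nothing unless all the levels are $>t-1$.}
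\end{equation}

The next lemma is the main estimate. Close to the highest price paid, either of two agents could take all the sales by a relatively small discount, while together they can make these sales only once.

\begin{lemma}\label{top}
Let $m\in\{0,\dots,n\}$ and $i\ne j$. Assume that $G(m-3)>0$, $G_i(m-3)>\eta$ and $G_j(m-3)>\eta$. Assume also that $v\le m+1$ on $Q$ for every profile in $\spt\mu$ with $\min\{\ell(p_i),\ell(p_j)\}\le n$. Then
\[
\Big(1-\frac{\eta}{G_i(m-3)}\Big)\Big(1-\frac{\eta}{G_j(m-3)}\Big)\le\frac{28}{m+1}.
\]
\end{lemma}

\begin{proof}
We may assume $m\ge28$. For $l=1,\dots,N$ put
\[
\lambda:=\frac{m-6}{m+1},\qquad\theta_l:=\frac{G_l(m-4)}{G_l(m-5)},\qquad\alpha_l:=\frac{\eta}{G_l(m-5)},
\]
so that $0\le\alpha_l\le\theta_l\le1$. Some strategy in $\spt\nu_i$ has level above $m-3$. Applying \eqref{finite} and \eqref{nosale} to it, and using \eqref{lower}, we get
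\[
(m-6)\,G_{-i}(m-5)\le\pi_i\le(m+1)\,G_{-i}(m-4).
\]
Thus $\theta_j\ge\prod_{l\ne i}\theta_l\ge\lambda$. By symmetry $\theta_i\ge\lambda$.

For $l=i,j$ let $E_l$ be the event $\{m-4<\ell(p_l)\le n\}$. By \eqref{finite} and \eqref{lower},
\[
\int_{E_l}\Pi_l\,d\mu=\pi_l\,\big(G_l(m-4)-\eta\big)\ge(m-6)\,G(m-5)\,(\theta_l-\alpha_l).
\]
On the other hand, $\mathbf 1_{E_i}\Pi_i+\mathbf 1_{E_j}\Pi_j\le m+1$ on $\spt\mu$. By \eqref{nosale} this function vanishes unless all the levels exceed $m-5$, and it also vanishes if $p_i$ and $p_j$ both equal $n+2$. Its integral is therefore at most $(m+1)\,G(m-5)\,(1-\alpha_i\alpha_j)$. Comparing the two bounds gives
\[
2\lambda^2-\alpha_i-\alpha_j\le\lambda(\theta_i+\theta_j-\alpha_i-\alpha_j)\le1-\alpha_i\alpha_j.
\]
Consequently
\[
(1-\alpha_i)(1-\alpha_j)\le2(1-\lambda^2)\le4(1-\lambda)=\frac{28}{m+1}.
\]
The claim follows, since $\alpha_l\le\eta/G_l(m-3)<1$ for $l=i,j$.
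\end{proof}

With $\eta=0$ the lemma will bound the prices. We now show that a suitable positive $\eta$ keeps the prices away from zero without sending them to infinity.

\begin{lemma}\label{tight}
Let $k>28$, and for $n>k$ take $\eta=\eta_n:=(k/n)^{1/(N-1)}$. Then:
\begin{itemize}
\item[(a)] $k\le\pi_i^n\le\pi_j^n+4$ for all $i,j$, and $\ell\ge k-1$ on $\spt\mu_i^n$;
\item[(b)] $\min_i\pi_i^n\to k$;
\item[(c)] the sequence $(\mu^n)$ is tight and satisfies \eqref{h3}.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Inequality \eqref{lower} with $t=n+1$ gives $\pi_i\ge n\eta^{N-1}=k$. A strategy $p$ earns at most $\ell(p)+1$, so $\ell\ge k-1$ on $\spt\mu_i$. Next, \eqref{finite} and \eqref{nosale} show that, for an integer $t$,
\begin{equation}\label{upper}
\pi_i\le(t+2)\,G_{-i}(t-1)\qquad\text{if some $p\in\spt\nu_i$ has }t<\ell(p)\le t+1.
\end{equation}
Apply this to a strategy of lowest level in $\spt\nu_i$. Then $G_i(t-1)=1$, so $G_{-i}(t-1)=G(t-1)\le G_{-j}(t-1)$. By \eqref{lower},
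\[
\pi_i\le(t-2)\,G_{-j}(t-1)+4\le\pi_j+4.
\]

(b) Let $m=m_n\le n$ be the least integer such that $\ell\le m$ on $\spt\nu_i$ for all $i$. By (a), $m+1\ge k$. We claim that for every $\beta\in(0,1)$
\begin{equation}\label{alternative}
(1-\beta)^2\le\frac{28}{m+1}\qquad\text{or}\qquad\min_i\pi_i\le\frac{(m+1)\,k}{n\,\beta^{N-1}}.
\end{equation}
Call agent $j$ \emph{heavy at $t$} if $G_j(t)>\eta/\beta$. If two agents are heavy at $m-3$, Lemma \ref{top} applies to them, because $G(m-3)\ge\eta^N>0$ and $w_p\le m+1$ for all $p\in\bigcup_l\spt\nu_l$. This gives the first alternative.

Suppose then that at most one agent is heavy at $m-3$. If some agent $i$ is heavy at $m-2$, he is the one who is heavy at $m-3$, and we set $t=m-3$. If nobody is heavy at $m-2$, we choose $i$ with $\nu_i(\{\ell>m-1\})>0$ and set $t=m-2$. In both cases $\spt\nu_i$ contains a strategy of level above $t+1$, and no rival of $i$ is heavy at $t$. By \eqref{nosale},
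\[
\pi_i\le(m+1)\,G_{-i}(t)\le(m+1)(\eta/\beta)^{N-1}.
\]
This proves \eqref{alternative}.

Choose first $\beta$ with $(1-\beta)^2>28/k$. The first alternative fails, and the second, together with (a), gives $m_n+1\ge n\beta^{N-1}$. Hence $m_n\to\infty$. For any $\beta\in(0,1)$ the first alternative now fails for large $n$, so $\limsup_n\min_i\pi_i^n\le k/\beta^{N-1}$. Letting $\beta\to1$ proves (b).

(c) By (a) and (b), for large $n$ all the $\pi_i^n$ are at most $k+5$. Put $s:=N/(N-1)>1$. Multiplying the inequalities \eqref{lower} over $i$, and using $\prod_iG_{-i}=G^{N-1}$, we find
\begin{equation}\label{tail}
G(t)\le\Big(\frac{k+5}{t-1}\Big)^{s}\qquad\text{for every integer }t\ge2.
\end{equation}
Let $T\ge3$ be an integer. Since $R\le1+\min_i\ell(p_i)$, we have $\int(R-T)_+\,d\mu\le\sum_{t\ge T-1}G(t)$, and \eqref{h3} follows.

It remains to bound each $G_i(T)$ separately. If $\nu_i(\{\ell>T\})=0$, then $G_i(T)\le\eta_n$. Otherwise let $a$ be the least level above $T$ in $\spt\nu_i$, and let $t\ge T$ be the integer with $t<a\le t+1$. Then $G_i(T)=\mu_i(\{\ell\ge a\})\le G_i(t-1)$, while \eqref{upper} gives $G_{-i}(t-1)\ge k/(t+2)$. So $G_i(T)\le(t+2)G(t-1)/k$. In both cases, by \eqref{tail},
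\[
G_i(T)\le\eta_n+\sup_{t\ge T}\frac{t+2}{k}\Big(\frac{k+5}{t-2}\Big)^{s}.
\]
Thus $\lim_{T\to\infty}\limsup_n\mu_i^n(\{\ell>T\})=0$. The sets $\K_i\cap\{\ell\le T\}$ are compact and each $\mu_i^n$ has finite support, so the sequence is tight.
\end{proof}

\subsection{Existence}

We state the main result in the original units.

\begin{theorem}\label{main}
In the setting of Section \ref{formulation}, let $D>0$ satisfy $c\le D$.
\begin{itemize}
\item[(i)] Assume that $Q_0\ne\emptyset$ or $N\ge2$. There is a mixed profile which is an equilibrium for every regular tie-breaking rule. Almost surely, its prices are bounded by $\max v_0+D$ if $Q_0\ne\emptyset$, and by $29D$ if $Q_0=\emptyset$.
\item[(ii)] Assume that $Q_0=\emptyset$ and $N\ge2$. For every $k>28D$ there is a mixed profile $\mu$ which is an equilibrium for every tie-breaking rule and satisfies
\[
\min_i\Pi_i(\mu)=k,\qquad\max_i\Pi_i(\mu)\le k+4D.
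\]
\end{itemize}
\end{theorem}

\begin{proof}
As before we assume $D=1$.

(i) Take the finite games with $\eta=0$. Let $M:=\max v_0+1$ if $Q_0\ne\emptyset$, and $M:=29$ otherwise. We claim that
\begin{equation}\label{bound}
v\le M-1\quad\text{on $Q$, for every profile in }\spt\mu^n.
\end{equation}
This is clear if $Q_0\ne\emptyset$. If $Q_0=\emptyset$, let $m\in\{0,\dots,n\}$ be the least integer with $G(m)=0$. Every profile in $\spt\mu^n$ contains a strategy of level at most $m$, so it satisfies $v\le m+1$. Also $G(m-3)>0$. Lemma \ref{top}, applied to any two agents, gives $m+1\le28$, which proves \eqref{bound}.

Let $\tilde\mu^n$ be the image of $\mu^n$ under the truncation $p\mapsto\tilde p:=\min\{p,M\}$ of all the prices. If $w_p(x)\le M-1$, then $p$ and $\tilde p$ have the same minimizers for $x$, with the same prices. If $w_p(x)>M-1$, then $w_{\tilde p}(x)>M-1$. Hence \eqref{bound} gives $R(\tilde\mu^n)=R(\mu^n)$, and by \eqref{total}
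\[
\sum_i\pi_i^n\le R(\tilde\mu^n)\le M-1.
\]
Lowering the prices of the rivals cannot increase $\Pi_i^-$, so \eqref{finite} implies \eqref{h1} for $\tilde\mu^n$. The measures $\tilde\mu^n$ are carried by a fixed compact set, on which $R\le M$. We pass to a subsequence along which the $\pi_i^n$ converge and apply Proposition \ref{limit}. The limit is carried by prices not exceeding $M$.

(ii) Take the finite games of Lemma \ref{tight} and a subsequence along which $\pi_i^n\to\pi_i$. Then $\min_i\pi_i=k$ and $\max_i\pi_i\le k+4$. Conditions \eqref{h1} and \eqref{h2} follow from \eqref{finite}, \eqref{total} and $\eta_n\to0$. Tightness and \eqref{h3} are given by Lemma \ref{tight}(c). The closed condition $\ell\ge k-1>0$ passes to the limit, so Proposition \ref{limit} provides an equilibrium for every rule.
\end{proof}

\begin{remark}\label{one}
For $N=1$ and $Q_0\ne\emptyset$, almost every price drawn from the equilibrium maximizes $\int_{\{w_p\le v_0\}}H_p\,df$ over $\A_1$. This gives \cite[Theorem 5.3]{BC}. There $Q_0$ is open, $Q_1=Q\setminus Q_0$ and $p_0$ is l.s.c., and the function obtained by gluing $p$ and $p_0$ is required to be l.s.c.\ on $Q$. To meet this requirement, take its l.s.c.\ envelope. This leaves $p_0$ unchanged and only creates offers that cost each $x$ at least $v_0(x)$, so the profit does not decrease. Negative prices bring no advantage, by \cite[Remark 4.1]{BC}.
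\end{remark}

\begin{remark}
Suppose that $Q\subset\R^d$, that $f$ is absolutely continuous, and that $c(x,y)=h(x-y)$ with $h\in C^1(\R^d)$ strictly convex. Then the bounded equilibrium in (i) is valid for every rule. Indeed, the formula for $w_{p_i}$ defines a locally Lipschitz function on $\R^d$, whose gradient at a point $x$ of differentiability is $\nabla h(x-y)$ for any optimal $y$. Almost everywhere on $\{w_{p_i}=w_{p_j}\}$ the two gradients agree, and hence so do the locations and the prices. By Proposition \ref{limit}(b), ties between agents then occur almost surely only at price zero.
\end{remark}

\section{The case of adjacent regions}\label{adjacent}

In this section $Q\subset\R^d$ is compact and convex with nonempty interior, and
\[
Q_0=\emptyset,\qquad N\ge2,\qquad Q=Q_1\cup\dots\cup Q_N,\qquad c(x,y)=|x-y|^r\quad(r>0).
\]
The \emph{border} $\Gamma:=\bigcup_{i\ne j}(Q_i\cap Q_j)$ is compact, and we assume that $f(\Gamma)=0$. Ties are broken by a \emph{home rule}, that is, any rule with $\sigma_i=1$ whenever $x\in Q_i\setminus\Gamma$ and $i\in I$. For $N=2$ this gives the payoffs of \cite[Section 7]{BC}.

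\subsection{Reduction to problems with one agent}

The sets $Q_i\setminus\Gamma$ are disjoint and relatively open in $Q$. A connected subset of $Q\setminus\Gamma$ therefore lies in just one of them, and every segment joining two different regions meets $\Gamma$. In particular $\Gamma\ne\emptyset$, and
\begin{equation}\label{cross}
c(x,y)\ge\omega(x):=\dist(x,\Gamma)^r\qquad\text{if }x\in Q_i,\ y\in Q_j,\ i\ne j.
\end{equation}
Consider the problem of a single agent who faces a zero price on $\Gamma$:
\[
V_i:=\max_{p\in\A_i}J_i(p),\qquad J_i(p):=\int_{\{w_p\le\omega\}}H_p\,df.
\]
The maximum is attained, by Remark \ref{one}. By \eqref{cross} we have $w_p\ge\omega+H_p$ outside $Q_i$, so only the customers of $Q_i\setminus\Gamma$ contribute to $J_i$. Also $u_i\ge\omega$ on $Q_i$, for every profile. With the home rule this gives
\begin{equation}\label{secure}
\Pi_i(\bp)\ge J_i(p_i)\quad\text{for every profile, with equality if }v\le\omega\text{ on }Q.
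\end{equation}
The equality holds because agent $i$ sells only where $w_{p_i}=v$.

\begin{proposition}\label{pureexist}
Each $J_i$ has a maximizer that vanishes on $Q_i\cap\Gamma$. Every profile of such maximizers is a pure equilibrium.
\end{proposition}

\begin{proof}
Take a maximizer $p$ and replace its values on $Q_i\cap\Gamma$ by zero. The result is l.s.c. If $w_p(x)\le\omega(x)$ and $H_p(x)>0$, a point realizing $H_p(x)$ lies outside $\Gamma$. It remains optimal, since the new offers cost $x$ at least $\omega(x)$. So $J_i$ does not decrease.

Now let $\bp$ be a profile of such maximizers. Every point of $\Gamma$ belongs to a rival of $i$, so $u_i\le\omega$ on $Q$. By \eqref{secure}, $\Pi_i(p,\bp_{-i})=J_i(p)$ for all $p\in\A_i$, and $p_i$ is a best reply.
\end{proof}

\subsection{Undercutting at a border point}

In the rest of this section $f$ has a density $\varphi$ which is continuous and strictly positive on $Q$, and $\bp$ is an arbitrary pure equilibrium. Our goal is the inequality $v\le\omega$. We write $P:=\sum_iP_i\le v$, and for a point $y\in\Gamma$ we define
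\[
b:=\max_{x\in Q}\{v(x)-c(x,y)\},\qquad g:=b+c(\cdot,y)-v,\qquad S_\eps:=\{x\in Q:g(x)<\eps\}.
\]
We have to show that $b\le0$ for every $y\in\Gamma$. The function $g$ is continuous with minimum zero, so $f(S_\eps)>0$ for $\eps>0$. We use only those $\eps$ for which $f(\{g=\eps\})=0$, which excludes at most countably many values.

\begin{lemma}\label{undercut}
If $0<\eps<b$, then
\begin{equation}\label{each}
(b-\eps)f(S_\eps)\le\int_{S_\eps}P_i\,df\qquad\text{for every $i$ with }y\in Q_i,
\end{equation}
and consequently
\begin{equation}\label{twice}
2(b-\eps)f(S_\eps)\le\int_{S_\eps}P\,df.
\end{equation}
\end{lemma}

\begin{proof}
Since $v\le c(\cdot,y)+p_i(y)$, we have $p_i(y)\ge b$. Let agent $i$ lower his price at the single point $y$ to $b-\eps$. The new price is in $\A_i$, and buying at $y$ now costs $v(x)+g(x)-\eps$. All the customers of $S_\eps$ buy there from agent $i$. For those with $g(x)>\eps$, neither $I(x)$ nor the prices $H_{p_j}(x)$, $j\in I(x)$, change. The deviation is not profitable, and this is \eqref{each}. Since $y$ belongs to at least two regions, \eqref{twice} follows by addition.
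\end{proof}

Lowering one price amounts to cutting $v$ with a shifted supporting function. This is the perturbation used in the regularity theory of the monopolist's problem (see \cite{MRZ}). Here it is available to two agents at once, which produces the factor $2$.

\subsection{Strictly convex costs}

The next proof integrates by parts along rays, as Armstrong \cite{Ar} does for a monopolist.

\begin{lemma}\label{convexcase}
If $r>1$, then $v\le\omega$.
\end{lemma}

\begin{proof}
Suppose that $b>0$ for some $y\in\Gamma$. The functions $v$ and $g$ are Lipschitz. Let $x$ be an interior point of $Q$ at which $v$ is differentiable, let $i\in I(x)$, and let $z\in Q_i$ be optimal for $x$. Put $h:=|\cdot|^r$, $\xi:=x-y$ and $\zeta:=x-z$. Since $v\le h(\cdot-z)+p_i(z)$ with equality at $x$,
\begin{equation}\label{envelope}
\nabla v(x)=\nabla h(\zeta),\qquad p_i(z)=v(x)-|\zeta|^r.
\end{equation}
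By Young's inequality,
\[
\xi\cdot\nabla g(x)\ge r|\xi|^r-r|\xi||\zeta|^{r-1}\ge(r-1)\big(|\xi|^r-|\zeta|^r\big).
\]
As $p_i(z)=b-g(x)+|\xi|^r-|\zeta|^r$, and $P(x)$ is an average of such prices, we obtain
\begin{equation}\label{pointwise}
P(x)\le b+\frac{(x-y)\cdot\nabla g(x)}{r-1}\qquad\text{for a.e. }x\in Q.
\end{equation}

Fix $\tau>0$ and a smooth function $\psi$ on $\R^d$ with $\psi\ge0$ and $|\psi-\varphi|\le\tau$ on $Q$. The function $\chi:=(\eps-g)_+$ satisfies $0\le\chi\le\eps\mathbf 1_{S_\eps}$ and $\nabla\chi=-\mathbf 1_{S_\eps}\nabla g$ a.e. Since $Q$ is convex, its outer normal $\mathbf n$ satisfies $(x-y)\cdot\mathbf n\ge0$. The divergence theorem gives
\[
\int_{S_\eps}\psi\,(x-y)\cdot\nabla g\,dx
=\int_Q\chi\dive\big((x-y)\psi\big)\,dx-\int_{\partial Q}\chi\psi\,(x-y)\cdot\mathbf n\,d\mathcal H^{d-1}
\le C_\psi\,\eps\,|S_\eps|,
\]
with $C_\psi$ independent of $\eps$. Replacing $\psi$ by $\varphi$ in the left-hand side changes it by at most $\tau\Lambda|S_\eps|$, where $\Lambda:=\operatorname{diam}(Q)\|\nabla g\|_\infty$. Since $f(S_\eps)\ge|S_\eps|\min\varphi$, inequalities \eqref{twice} and \eqref{pointwise} yield
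\[
2(b-\eps)\le b+\frac{C_\psi\eps+\tau\Lambda}{(r-1)\min\varphi}.
\]
Letting $\eps\to0$ and then $\tau\to0$, we get $b\le0$, a contradiction.
\end{proof}

\subsection{Costs which are distances}

For $r\le1$ the cost $c$ is a distance, and $v$ and the $u_i$ are $1$-Lipschitz with respect to it.

\begin{lemma}\label{metriccase}
If $r\le1$, then $v=\omega$ on $Q$, and $p_i=\omega$ on the closure of $Q_i\setminus\Gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: the form of $v$.} If agent $i$ uses the restriction $p$ of $u_i$ to $Q_i$, then $w_p=H_p=u_i$ on $Q_i$. By the home rule he earns at least $\int_{Q_i}u_i\,df$. Hence
\[
\int_QP\,df=\sum_i\Pi_i(\bp)\ge\sum_i\int_{Q_i}u_i\,df\ge\int_Qv\,df\ge\int_QP\,df.
\]
So $P=v$ a.e., and $u_i=v$ a.e.\ on $Q_i$. The latter implies $v\ge\omega$ on $Q$, by continuity. If $j\in I(x)$ and $x\notin Q_j$, then $H_{p_j}(x)<v(x)$. The equality $P=v$ therefore forces
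\begin{equation}\label{home}
P_i=v\,\mathbf 1_{Q_i}\quad\text{a.e., for every }i.
\end{equation}

Lemma \ref{discount} with $q_\eps=(1-\eps)p_j$, together with the equilibrium property, gives $\Pi_j^+(\bp)\le\Pi_j(\bp)$. Thus $P_j=H_{p_j}$ a.e.\ on $\{x:j\in I(x)\}$. For a.e.\ $x\in Q_i$ there is $j\ne i$ in $I(x)$, since $u_i(x)=v(x)$, and then $H_{p_j}(x)=P_j(x)=0$ by \eqref{home}. This means that $v(x)=c(x,z)$ for some $z$ with $p_j(z)=0$, and such a point satisfies $v(z)=0$. So the compact set $Z:=\{v=0\}$ is nonempty and $v\ge\dist(\cdot,Z)^r$ a.e. The opposite inequality follows from the Lipschitz property. By continuity,
\begin{equation}\label{distZ}
v=\dist(\cdot,Z)^r\qquad\text{on }Q.
\end{equation}

\emph{Step 2: $v$ vanishes on $\Gamma$.} Let $y$ maximize $v$ on $\Gamma$. By the Lipschitz property $b=v(y)$. Suppose that $b>0$. The set $L:=\{g=0\}$ contains $y$, and by compactness each neighbourhood of $L$ contains $S_\eps$ for small $\eps$. If $L=\{y\}$, then \eqref{twice} gives $2(b-\eps)\le\sup_{S_\eps}v\to b$, which is impossible.

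So $L\ne\{y\}$. Let $z$ be a point of $Z$ nearest to $y$, and note that $z\ne y$. Every $x\in L\setminus\{y\}$ satisfies
\[
|x-y|^r+|y-z|^r=v(x)\le|x-z|^r\le(|x-y|+|y-z|)^r.
\]
This forces $r=1$ and places $x$ on the half-line issuing from $y$ in the direction $y-z$. For $0<\eps<b$ and $a:=b-\eps$, formula \eqref{distZ} gives
\[
S_\eps=\bigcap_{z'\in Z}\big\{x\in Q\ :\ 2a|x-y|+a^2<|x-z'|^2-|x-y|^2\big\}.
\]
The right-hand sides of these inequalities are affine in $x$, so $S_\eps$ is convex. Hence $L=\bigcap_\eps S_\eps$ is a segment $[y,y']$ with $y'\ne y$.

On $(y,y']$ we have $v>b$. This connected set therefore avoids $\Gamma$ and lies in a single $Q_l\setminus\Gamma$. Choose $i\ne l$ with $y\in Q_i$. Then $L\cap Q_i=\{y\}$, so $S_\eps\cap Q_i$ shrinks to $y$ as $\eps\to0$.

Given an integer $n$, take $n$ homotheties with centre $y'$ and distinct ratios in $[1/2,1]$. They map $S_\eps$ into itself, and they send $y$ to distinct points. For small $\eps$ the images of $S_\eps\cap Q_i$ are thus disjoint, and
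\[
n\,2^{-d}\,|S_\eps\cap Q_i|\le|S_\eps|.
\]
Since $n$ is arbitrary, $f(S_\eps\cap Q_i)/f(S_\eps)\to0$. But \eqref{each} and \eqref{home} give
\[
(b-\eps)f(S_\eps)\le f(S_\eps\cap Q_i)\max_Qv,
\]
a contradiction. So $v=0$ on $\Gamma$.

\emph{Step 3: conclusion.} The Lipschitz property now gives $v\le\omega$, so $v=\omega$. By \eqref{home}, almost every $x\in Q_i\setminus\Gamma$ pays agent $i$ the whole amount $v(x)>0$. He therefore buys at $x$, and $p_i(x)=\omega(x)$. Such points are dense in the relatively open set $Q_i\setminus\Gamma$, so lower semicontinuity gives $p_i\le\omega$ on its closure. Finally, $p_i\ge v=\omega$ on $Q_i$.
\end{proof}

\subsection{Uniqueness}

We now collect the results. The quadratic case uses the strict concavity of the profit as a function of $\nabla v$, as in \cite{RC} and \cite[Section 3]{BC}.

\begin{theorem}\label{pure}
Let $Q\subset\R^d$ be a compact convex set with nonempty interior, covered by $N\ge2$ nonempty compact regions with $f(\Gamma)=0$. Let $Q_0=\emptyset$, let $c(x,y)=|x-y|^r$ with $r>0$, and let ties be broken by a home rule. Then a pure equilibrium exists. If moreover $f$ has a continuous, strictly positive density on $Q$, the following hold.
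\begin{itemize}
\item[(i)] In every pure equilibrium $v\le\dist(\cdot,\Gamma)^r$, the price $p_i$ maximizes $J_i$, and agent $i$ earns $V_i$.
\item[(ii)] If $r\le1$, every pure equilibrium has $v=\dist(\cdot,\Gamma)^r$ on $Q$, and $p_i=v$ on the closure of $Q_i\setminus\Gamma$.
\item[(iii)] If $r=2$, all pure equilibria have the same expenditure $v$. Almost every customer buys at $x-\nabla v(x)/2$ and pays the price $v(x)-|\nabla v(x)|^2/4$.
\end{itemize}
\end{theorem}

\begin{proof}
Existence is Proposition \ref{pureexist}, and (ii) is Lemma \ref{metriccase}. By Lemmas \ref{convexcase} and \ref{metriccase}, every pure equilibrium satisfies $v\le\omega$. Agent $i$ may deviate to a maximizer of $J_i$, so \eqref{secure} gives $V_i\le\Pi_i(\bp)=J_i(p_i)\le V_i$. This proves (i).

Let $r=2$. The formulas in (iii) follow from \eqref{envelope}, which holds for any profile. The total profit of a profile with expenditure $v$ is therefore
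\[
E(v):=\int_Q\Big(v-\frac14|\nabla v|^2\Big)\,df.
\]
Let $v^1,v^2$ be the expenditures in two pure equilibria, and let $q^1(y),q^2(y)$ be the lowest prices asked at $y\in Q$ in each of them. The function
\[
q(y):=\min\Big\{\frac{q^1(y_1)+q^2(y_2)}2+\frac{|y_1-y_2|^2}4\ :\ y_1,y_2\in Q,\ y_1+y_2=2y\Big\}
\]
is finite, nonnegative and l.s.c.\ on $Q$. By the parallelogram identity and the convexity of $Q$, its restrictions to the regions form a profile with expenditure $\bar v=(v^1+v^2)/2\le\omega$. From \eqref{secure} and (i) we get
\[
\sum_iV_i\ge E(\bar v)=\sum_iV_i+\frac1{16}\int_Q|\nabla v^1-\nabla v^2|^2\,df.
\]
So $v^1-v^2$ is constant. Both functions vanish on $\Gamma$, hence $v^1=v^2$.
\end{proof}

\section{Examples}

The first two examples show why Theorem \ref{main} involves mixed strategies and regular rules. In the third one the equilibrium of Theorem \ref{pure} is computed.

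\begin{example}[No pure equilibrium]
Let $Q=\{0,1\}$, $Q_1=\{0\}$, $Q_2=\{1\}$, $Q_0=\emptyset$ and $c(x,y)=|x-y|$. Take two equal masses and the home rule. Each agent secures a positive profit with the price $1/2$. In a pure equilibrium both must therefore sell, so $|p_1-p_2|\le1$ and each sells only at home. Optimality then requires both $p_1=p_2+1$ and $p_2=p_1+1$, which is impossible.
\end{example}

\begin{example}[No equilibrium for a rule that is not regular]
Let $Q=[-1,1]$, $c(x,y)=|x-y|$, $Q_1=[0,1]$, $Q_2=\{-1\}$, and $Q_0=(-1,0)$ with $p_0(y)=|y|$. Then $v_0(x)=|x|$. Half of the customers sit at $-1$, and the others are uniformly distributed on $[0,1]$. Let agent $1$ win all the ties in which he takes part.

Agent $1$ can collect nothing from $-1$, and at most $x$ from $x\in[0,1]$. The price $p_1(y)=y$ attains these bounds, whatever agent $2$ does. In a mixed equilibrium we therefore have, almost surely, $p_1(y)=y$ for a.e.\ $y$. Hence $p_1(0)=0$ and $w_{p_1}(-1)=1$. A price $q$ then gives agent $2$ the profit $q/2$ if $q<1$, and zero if $q\ge1$. He has no best reply, so there is no mixed equilibrium.
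\end{example}

\begin{example}[Quadratic cost on a segment]
Let $Q=[-1,1]$, $Q_1=[-1,0]$, $Q_2=[0,1]$ and $r=2$, with $f$ uniform. If a profile has $v\le\omega=x^2$, then $x^2-v$ is convex, nonnegative and zero at the origin. So $v'\le2x$ a.e.\ on $(0,1)$, and
\[
\int_0^1\Big(v-\frac14(v')^2\Big)dx=\int_0^1\Big((1-x)v'-\frac14(v')^2\Big)dx.
\]
Under this constraint the last integrand is largest for $v'=\min\{2x,2(1-x)\}$. This derivative, and the symmetric one on $(-1,0)$, are produced by the prices
\[
p_i(y)=|y|-\frac{y^2}{2}.
\]
They vanish on $\Gamma=\{0\}$. Their total profit is at least that of an equilibrium, namely $V_1+V_2$, so by \eqref{secure} they maximize $J_1$ and $J_2$. By Proposition \ref{pureexist} they form an equilibrium. By Theorem \ref{pure}(iii), in every pure equilibrium almost all customers with $|x|\le1/2$ obtain the good at the border at price zero.
\end{example}

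\section{Concluding remarks and related problems}

Buttazzo and Carlier also ask about the iteration in which the agents solve their one-agent problems in turn. Its limits need not be equilibria, because in that problem the agent who moves wins all the ties. Take the regions of the last example with $r=1$, and the prices $p_i(y)=a+|y|$ with $a>0$. Against his rival, an agent can collect at most $a+|x|$ from a customer at home and at most $a$ from a customer abroad. These prices attain both bounds when he wins the ties. The iteration can thus remain at this profile, which is not an equilibrium by Theorem \ref{pure}(ii). It would be interesting to find an adjustment process that converges to the pure equilibrium.

Theorem \ref{pure} concerns pure equilibria only, and Theorem \ref{main}(ii) shows that its uniqueness statements fail for mixed ones. We do not know whether they hold among mixed equilibria with bounded prices. We also leave open the uniqueness of the expenditure for $r>1$, $r\ne2$, and the case of a discontinuous density. No attempt has been made to optimize the constants $28$ and $29$.

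\end{document}
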